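\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\cP{\mathcal P}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cR{\mathcal R}
\def\cK{\mathcal K}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\newtheorem{Tm}{{\bf Theorem}}[section]
\newtheorem{La}[Tm]{{\bf Lemma}}
\newtheorem{Cy}[Tm]{{\bf Corollary}}
\newtheorem{Pn}[Tm]{{\bf Proposition}}
\newenvironment{pf}{\par\noindent{\bf Proof :}\quad}{\qed\par\medskip}
\title[Minimal degree of ``wrong'' side interpolation]
{The minimal degree of ``wrong'' side positive real interpolation with a large stability margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Scalar positive real rational functions can take arbitrary conjugate-symmetric values at nodes in the open left half plane. For large $\sigma$, we find the least degree $d(\sigma)$ needed when no pole is allowed in $\re s>-\sigma$. Unless the data come from a function $a+\mu s$ with $a,\mu\ge0$, one has $d(\sigma)\sim T\sigma/2$, where $T$ is the infimum of the exponential types of the entire positive real interpolants. For almost all data, though not for all, $d(\sigma)=\lceil T\sigma/2+O(1/\sigma)\rceil$. Nodes in the open right half plane may be added if their Pick matrix is positive definite. As a consequence, we obtain the asymptotics, with the exact constant, of the best decay rate that a passive controller of large order can give to a strictly proper scalar lossless plant of order at least two.
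\end{abstract}
\maketitle

\section{Introduction}

{\bf Problem Formulation}
\medskip

Write $\C_r$ and $\C_l$ for the open right and left half planes. A scalar function is {\em positive real} if it is analytic with non-negative real part in $\C_r$, and real on the positive axis. Given distinct nodes $x_1,\ldots,x_m$ and values $y_1,\ldots,y_m$, the set of pairs being closed under conjugation, one looks for a positive real $f$ with
\begin{equation}\label{eq:interp}
f(x_j)=y_j,\qquad j=1,\ldots,m.
\end{equation}
Alpay and Lewkowicz \cite{AL} proved that on the ``wrong'' side $\C_l$ this problem always has a rational solution of degree at most $m$. They worked out the minimal degree in examples only. Also, the poles of their solutions may lie between the nodes and the imaginary axis. If the response of a device to the signal $e^{x_ju}$ is to be dominated by $y_je^{x_ju}$ for large time $u$, the poles must lie to the left of the nodes. We therefore study
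\[
d(\sigma):=\min\left\{\deg f:\ \begin{array}{l}
f\text{ is rational, positive real, satisfies \eqref{eq:interp},}\\
\text{and has no pole in }\re s>-\sigma\end{array}\right\}.
\]
A pole at infinity is allowed, and it is counted in the degree. The functions of bounded degree do not form a convex set, and this is the source of the difficulty.
\medskip

\noindent
Without positivity, minimal degree interpolation was solved in \cite{ABKW}. Restrictions on the poles were considered in \cite{AA}.
\medskip

\noindent
For nodes in $\C_r$, solvability is decided by the Pick matrix, with entries $(y_j+\bar y_k)/(x_j+\bar x_k)$, see \cite{YS}. The solutions of degree less than $m$ are parametrized in \cite{BGL}. A formula for the minimal degree has long been sought. For covariance data the question goes back to Kalman, and the answer given in \cite{Li} is a non-convex rank minimization. For nodes on the boundary, see the open questions in \cite[Section 6]{Bol}.
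\medskip

\noindent
We allow nodes on both sides, under two standing assumptions.
\begin{itemize}
\item[(H1)] No node is on $i\R$, and the Pick matrix of the pairs with $x_j\in\C_r$ is positive definite.
\item[(H2)] No function $a+\mu s$ with $a,\mu\ge0$ satisfies Eq.~\eqref{eq:interp}.
\end{itemize}
Assumption (H1) holds automatically when all nodes are in $\C_l$. If (H2) fails then $d(\sigma)\le1$. Together they imply that $m\ge2$ and that some $y_j$ is non-zero. Put
\[
T:=\inf\left\{t:\ \begin{array}{l}\text{some entire positive real function}\\ \text{of exponential type at most $t$ satisfies \eqref{eq:interp}}\end{array}\right\}.
\]
For each $t$, this is a convex feasibility problem.
\medskip

{\em Under {\rm(H1)} and {\rm(H2)} we prove that $0<T<\infty$ and that $d(\sigma)/\sigma\to T/2$ as $\sigma\to\infty$. For almost all such data we obtain the integer itself:
\begin{equation}\label{eq:main}
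d(\sigma)=\left\lceil \frac{T\sigma}{2}+O\Big(\frac1\sigma\Big)\right\rceil .
\end{equation}
The upper bounds are achieved with a single multiple pole at $-\sigma$.}
\medskip

\noindent
This also tells us how fast a passive device of high order can damp an undamped structure. For a strictly proper scalar lossless plant of order $n\ge2$, the best decay rate under passive controllers of order $k$ is $2(n+k)/T_Z+o(k)$. For almost all plants the error is $O(1/k)$. Here $T_Z$ is the infimum of the durations of rest-to-rest motions, impulsive inputs allowed, whose energy is on average equally distributed over all directions of the state space. Optimal decay under viscous damping was studied in \cite{FL} and \cite{AGZ}. Optimality of multiple roots, for polynomials under one affine constraint, was proved in \cite{BGMO}.
\medskip

\noindent
The key idea is that a pole $\lambda$ is worth a delay of length $-2\re(1/\lambda)$, which is at most $2/\sigma$. Approximating a delay by powers of $(\sigma-s)/(\sigma+s)$ is classical, see \cite{MP}. Here we need an exchange which works in both directions, admits arbitrary poles, preserves positivity, and has an error much smaller than the worth of one pole.
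\medskip

\noindent
Section 2 has six steps. Step 1 describes the entire positive real functions of a given type. Step 2 replaces poles by delays, and Step 3 replaces delays by poles. Step 4 gives the properties of $T$, including a formula of Pick type. The minimal degree is found in Step 5, and passive damping is treated in Step 6.
\medskip

\noindent
Section 3 contains two examples solved in closed form, and one in which Eq.~\eqref{eq:main} fails.

\section{A Recipe}

Let $V\subset\C^m$ be the real $m$-dimensional space of vectors with the same conjugation symmetry as the nodes. Write $f(x)=(f(x_j))_j\in V$. For a real linear functional $L$ on $V$, we abbreviate $L(f(x))$ to $L(f)$. Let $\cP_t$ be the convex cone of entire positive real functions of exponential type at most $t$, and put
\[
\cC_t:=\{f(x):\ f\in\cP_t\}.
\]
The letter $C$ denotes constants which depend only on the data and on fixed bounds $t_0,t_1$ for the types involved.

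\subsection{Step 1: All entire positive real functions of a given type}

For $v\in L^2(0,t)$ and $c,s\in\C$, let $Y$ solve $Y'=s(v-Y)$, $Y(0)=0$. Thus $Y(u)=s\int_0^ue^{-s(u-u')}v(u')\,du'$. Define
\[
F_{v,c}(s):=|c|^2-2\bar c\,Y(t)+2\int_0^t\bar v\,Y'\,du,\qquad E:=|c|^2+\|v\|^2 .
\]
This is an entire function of $s$. Since $2\re(\bar vY')=(|Y|^2)'+2\re s\,|v-Y|^2$, we have
\begin{equation}\label{eq:energy}
\re F_{v,c}(s)=|c-Y(t)|^2+2\re s\int_0^t|v-Y|^2du .
\end{equation}

We use Akhiezer's factorization theorem \cite[Section 7.5]{Boas}. Let $\Phi$ be entire of exponential type $t$ and non-negative on $\R$, with $\int\frac{\log^+\Phi(\omega)}{1+\omega^2}d\omega<\infty$. Then $\Phi(\omega)=|g_1(i\omega)|^2$, where $g_1$ is entire of type $t/2$. If $\Phi\not\equiv0$, one can choose $g_1$ without zeros in $\C_r$. The zeros and the type then determine $g_1$ up to a unimodular constant, so for even $\Phi$ it may be taken real.

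\begin{La}\label{La:model}
Let $0<t\le t_1$.
\begin{itemize}
\item[(i)] $E\le C\re F_{v,c}(1)$.
\item[(ii)] $\cP_t$ consists of the functions $\mu s+F_{v,c}(s)$ with $\mu\ge0$ and $v,c$ real.
\item[(iii)] Every $f\in\cP_t$ satisfies $|f(s)|\le Cf(1)(1+|s|)^2e^{t|s|}$ in $\C$.
\end{itemize}
\end{La}

\begin{pf}
(i) At $s=1$ we have $v=Y+Y'$, and Eq.~\eqref{eq:energy} gives $\re F_{v,c}(1)=|c-Y(t)|^2+2\|Y'\|^2$. Now use $|Y|\le\sqrt t\,\|Y'\|$.

(ii) By its definition,
\begin{equation}\label{eq:growth}
|F_{v,c}(s)|\le CE(1+|s|)^2e^{t|s|}.
\end{equation}
Together with Eq.~\eqref{eq:energy}, this shows that the listed functions are in $\cP_t$.

Conversely, let $f\in\cP_t$ and $\Phi(\omega)=\frac12(f(i\omega)+f(-i\omega))$. By the Herglotz representation, $\Phi/(1+\omega^2)$ is integrable. Take a real factor $g_1$ as above, and put $g=e^{-st/2}g_1$ and $c=g(0)$. The Paley--Wiener theorem, applied to $(g_1-ce^{st/2})/s$, gives a real $v\in L^2(0,t)$ with
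\begin{equation}\label{eq:g}
g(s)=c-s\int_0^te^{-s(t-u)}v(u)\,du=c-Y(t).
\end{equation}
So $f$ and $F_{v,c}$ have the same real part on $i\R$. By the Herglotz representation they differ by $\mu s$ with $\mu$ real. As $s\to+\infty$ we have $Y\to v$ in $L^2$ and $Y(t)=O(\sqrt s)$, so $F_{v,c}(s)/s\to0$. Hence $\mu=\lim f(s)/s\ge0$.

(iii) Combine (i), (ii) and Eq.~\eqref{eq:growth}.
\end{pf}

By (iii), the set $\{f\in\cP_t: f(1)=1\}$ is compact for locally uniform convergence in $\C$. Letting $t\to0$ in (iii), we see that $\cP_0$ consists of polynomials, hence of the functions $a+\mu s$ with $a,\mu\ge0$.

\subsection{Step 2: Replacing arbitrary poles by delays}

We next set up a discrete version of $F_{v,c}$. It rests on the Takenaka--Malmquist basis, as in Liv\v sic's triangular model. Given $c,v_1,\ldots,v_N\in\C$ and $z\in\C^N$, put
\[
Y_0=0,\qquad Y_k=z_kY_{k-1}+(1-z_k)v_k,
\]
\[
G(z):=|c|^2-2\bar c\,Y_N+2\sum_{k=1}^N(1-z_k)\,\bar v_k\,(v_k-Y_{k-1}).
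\]
The $k$-th summand is $\bar v_k(Y_k-Y_{k-1})$. Twice its real part equals
\[
|Y_k|^2-|Y_{k-1}|^2+|v_k-Y_{k-1}|^2-|v_k-Y_k|^2 .
\]
Therefore
\begin{equation}\label{eq:denergy}
\re G(z)=|c-Y_N|^2+\sum_{k=1}^N(1-|z_k|^2)\,|v_k-Y_{k-1}|^2 .
\end{equation}

For points $\lambda_1,\ldots,\lambda_N$ in $\re s\le-\sigma$, write
\[
\alpha_k=-\frac1{\lambda_k}=\frac{h_k}2+i\beta_k,\qquad b_k(s)=\frac{1-\bar\alpha_ks}{1+\alpha_ks}.
\]
Then $b_k$ is a Blaschke factor of $\C_r$ with pole $\lambda_k$, and $0<h_k\le2/\sigma$. Define the total delay $\tau$ and the waste $w$ by
\[
\tau:=\sum_kh_k,\qquad w:=\frac{2N}{\sigma}-\tau\ \ge0 .
\]
The condition $\re\lambda_k\le-\sigma$ reads $\beta_k^2\le\frac{h_k}4(\frac2\sigma-h_k)$. Hence
\begin{equation}\label{eq:waste}
\sum_kh_k\beta_k^2\le w/\sigma^2 .
\end{equation}
Divide $(0,\tau)$ into consecutive intervals of lengths $h_k$, and let $v$ equal $v_k$ on the $k$-th one. Solving $Y'=s(v-Y)$ on each interval gives
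\[
F_{v,c}(s)=G(e^{-h_1s},\ldots,e^{-h_Ns}).
\]

\begin{La}\label{La:exchange}
Write $b=(b_1,\ldots,b_N)$.
\begin{itemize}
\item[(i)] Every proper rational positive real function with denominator $\prod_k(1+\alpha_ks)$ equals $G(b(s))$ for some $c,v_1,\ldots,v_N$.
\item[(ii)] Let $\tau\le t_1$ and let $\sigma$ be large. For any $c,v_1,\ldots,v_N$ there is a real $\kappa$, equal to zero if all $\lambda_k$ are real, such that at each node $s$
\[
|G(b(s))-F_{v,c}(s)-i\kappa s^2|\le C\varepsilon E,\qquad \varepsilon:=\frac1{\sigma^2}+\frac{\sqrt w}{\sigma}.
\]
\end{itemize}
\end{La}

\begin{pf}
(i) Let $f$ be such a function. By spectral factorization, $\re f=|g|^2$ on $i\R$, where $g$ is proper with the same denominator. The functions $1$ and $(1-b_k)b_{k+1}\cdots b_N$, $1\le k\le N$, have strictly nested denominators. So they form a basis of the proper functions with this denominator, and we can arrange that $g=c-Y_N$ for $z=b(s)$.

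By Eq.~\eqref{eq:denergy}, the function $f-G(b)$, which is bounded in $\C_r$, is imaginary on $i\R$. It is therefore an imaginary constant. It is real at $s=0$, so it vanishes.

(ii) Put $\zeta_k=1-b_k(s)=h_ks/(1+\alpha_ks)$ and $\tilde\zeta_k=1-e^{-h_ks}$. Both are $O(h_k)$. Since $|\alpha_k|\le1/\sigma$,
\[
\delta_k:=\zeta_k-\tilde\zeta_k=-i\beta_kh_ks^2+O(h_k\sigma^{-2}).
\]
Recall that $\|v\|^2=\sum h_k|v_k|^2$. Eq.~\eqref{eq:waste} and the Cauchy--Schwarz inequality give
\[
\sum_k|\delta_k|\,(|v_k|+\sqrt E)\le C\varepsilon\sqrt E .
\]
Let $Y_k$ and $\tilde Y_k$ be the two solutions of the recursion. As $\prod(1+Ch_k)\le e^{C\tau}$, both are $O(\sqrt E)$. The identity
\[
Y_k-\tilde Y_k=(1-\zeta_k)(Y_{k-1}-\tilde Y_{k-1})+\delta_k(v_k-\tilde Y_{k-1})
\]
then gives $|Y_k-\tilde Y_k|\le C\varepsilon\sqrt E$. Substituting in the definition of $G$, we obtain
\[
G(b(s))-F_{v,c}(s)=2\sum_k\delta_k|v_k|^2+O(\varepsilon E).
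\]
This is the claim, with $\kappa=-2\sum\beta_kh_k|v_k|^2$.
\end{pf}

\begin{Cy}\label{Cy:poles}
Let $\sigma$ be large and $2N/\sigma\le t_1$. Let $f$ be rational and positive real, of degree at most $N$, with no pole in $\re s>-\sigma$. Let $\tau$ be the total delay of its finite poles, and define $w=2N/\sigma-\tau$ and $\varepsilon$ as above. Then some $\tilde f\in\cP_\tau$ satisfies
\[
|f(x)-\tilde f(x)|\le C\varepsilon\tilde f(1).
\]
\end{Cy}

\begin{pf}
If $f$ has no finite pole, take $\tilde f=f$. Otherwise write $f=\mu s+G(b(s))$ with $\mu\ge0$, and put
\[
\tilde f(s)=\mu s+\tfrac12\Big(F_{v,c}(s)+\overline{F_{v,c}(\bar s)}\Big).
\]
This symmetrization leaves $f$ unchanged and removes the term $i\kappa s^2$. Having fewer than $N$ finite poles only decreases the waste. Finally, $E\le C\tilde f(1)$ by Lemma \ref{La:model}(i).
\end{pf}

\subsection{Step 3: Replacing delays by one multiple pole}

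Let $\cR_N$ be the convex cone of positive real functions $\nu(s)/(s+\sigma)^N$ with $\deg\nu\le N$. We need a converse of Corollary \ref{Cy:poles} with error $O(\sigma^{-2})$. A general $v\in L^2$ is too rough to be replaced by a step function with this accuracy. We therefore pass to the dual statement, where only an eigenfunction has to be approximated, as in the Rayleigh--Ritz method.

\begin{Pn}\label{Pn:delays}
Let $\sigma$ be large and $t=2N/\sigma\in[t_0,t_1]$, where $t_0>0$. If a functional $L$ of norm one is non-negative on $\cR_N$, then
\[
L(f)\ge-C\sigma^{-2}f(1)\qquad\text{for all }f\in\cP_t .
\]
\end{Pn}

\begin{pf}
Put $h=2/\sigma$, and divide $(0,t)$ into $N$ cells of length $h$. For real $e=(v,c)\in L^2(0,t)\oplus\R$,
\begin{multline*}
F_{v,c}(s)=c^2+2s\|v\|^2-2cs\int_0^te^{-s(t-u)}v(u)\,du\\
-s^2\int_0^t\!\!\int_0^te^{-s|u-u'|}v(u)v(u')\,du\,du'.
\end{multline*}
Hence $L(F_{v,c})=a\|e\|^2+\langle\cK e,e\rangle$, where $a=2L(s)$ and $\cK$ is compact and self-adjoint. The first component of $\cK e$ is $Av+c\ell$, where
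\[
(Av)(u)=\int_0^t\ell_0(|u-u'|)\,v(u')\,du'
\]
and $\ell,\ell_0$ are bounded by $C$ in $C^2[0,t]$. We have
\[
(Av)''(u)=2\ell_0'(0)v(u)+\int_0^t\ell_0''(|u-u'|)\,v(u')\,du'.
\]
So this component has norm at most $C\|e\|$ in the Sobolev space $H^2(0,t)$.

If $\rho=R'$ with $R(0)=R(t)=0$, two integrations by parts give
\begin{equation}\label{eq:osc}
|\langle\cK(\rho,0),(\rho,0)\rangle|=|\langle(AR)'',R\rangle|\le C\|R\|^2 .
\end{equation}
If $v$ is constant on each cell, apply Lemma \ref{La:exchange}(ii) with all $\lambda_k=-\sigma$. Then $w=\kappa=0$, and $G(b)\in\cR_N$ by Eq.~\eqref{eq:denergy}. Thus for such $v$
\begin{equation}\label{eq:step}
a\|e\|^2+\langle\cK e,e\rangle\ge-Ch^2\|e\|^2 .
\end{equation}
Take $c=0$, and let $v$ be $1$ on the first cell, $-1$ on the second and $0$ elsewhere. Its primitive has norm at most $h\|v\|$. Eqs.~\eqref{eq:osc} and \eqref{eq:step} give $a\ge-Ch^2$.

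We claim that Eq.~\eqref{eq:step} holds for all $e$, with a larger $C$. This is now clear if $\cK\ge0$. Otherwise let $-\Lambda<0$ be the least eigenvalue of $\cK$, and let $e=(v,c)$ be a unit eigenvector. Then $\|v\|_{H^2}\le C/\Lambda$, and the standard interpolation inequality gives
\[
\|v'\|^2\le C\|v\|\,\|v\|_{H^2}\le C/\Lambda .
\]
Let $\rho$ be $v$ minus its cell averages, and let $e_0=(v-\rho,c)$. Then $\Lambda\|\rho\|^2\le\Lambda h^2\|v'\|^2\le Ch^2$. The primitive of $\rho$ vanishes at the ends of each cell, so its norm is at most $h\|\rho\|\le h$. By Eq.~\eqref{eq:osc},
\[
\langle\cK e_0,e_0\rangle=-\Lambda+2\Lambda\|\rho\|^2+\langle\cK(\rho,0),(\rho,0)\rangle\le-\Lambda+Ch^2 .
\]
Also $a\|e_0\|^2\le a+Ch^2$, because $\|e_0\|\le1$ and $a\ge-Ch^2$. Applying Eq.~\eqref{eq:step} to $e_0$ gives $a-\Lambda\ge-Ch^2$, which is the claim.

Finally, for $f=\mu s+F_{v,c}$ we get $L(f)\ge-Ch^2(\mu+E)\ge-Ch^2f(1)$, by Lemma \ref{La:model}.
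\end{pf}

\subsection{Step 4: The least type of an entire interpolating function}

The functions $e^{-x_ju}$ are linearly independent on every interval. So for each $\delta>0$ we can fix a space $\cE_\delta$ of Laplace transforms of real functions in $C_c^\infty(0,\delta)$, which is mapped bijectively onto $V$ by $\psi\mapsto\psi(x)$. Its elements are entire of type at most $\delta$, and
\begin{equation}\label{eq:psi}
|\psi(s)|\le C_\delta\,\frac{|\psi(x)|}{|1+s|^2},\qquad \re s\ge0,\quad\psi\in\cE_\delta .
\end{equation}

\begin{La}\label{La:interior}
If $f\in\cP_t$ is not a multiple of $s$ and $t'>t$, then $f(x)$ is an interior point of $\cC_{t'}$.
\end{La}

\begin{pf}
We may assume $t>0$. On $i\R$ we have $\re f=|g|^2$, with $g\not\equiv0$ as in Eq.~\eqref{eq:g}. Divide $g$ by the real polynomial formed from its zeros at the nodes, and call the quotient $g_0$.

For $\psi\in\cE_{t'-t}$ the function $g_0\psi$ is bounded in $\C_r$, and $|g_0\psi|\le2M|g|$ on $i\R$ for some $M$. For real $r$, the real part of
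\[
f+rg_0\psi+M^2r^2
\]
is bounded below in $\C_r$, and on $i\R$ it is at least $(|g|-M|r|)^2$. By the Phragm\'en--Lindel\"of principle this function is in $\cP_{t'}$.

Suppose that $L\ge0$ on $\cC_{t'}$ and $L(f)=0$. Letting $r\to0$ from both sides gives $L(g_0\psi)=0$. The vectors $(g_0\psi)(x)$ fill $V$, so $L=0$. Thus $\cC_{t'}$ has no supporting hyperplane at $f(x)$.
\end{pf}

\begin{Tm}\label{Tm:T}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[(i)] $0<T<\infty$, and $T$ is a continuous function of the data $(x,y)$.
\item[(ii)] $T$ is the supremum of those $t$ for which some $\gamma\in V$ satisfies $\sum_j\gamma_jy_j<0$, while the kernel
\[
\sum_{j=1}^m\gamma_j\,e^{-x_j|u-u'|},\qquad u,u'\in[0,t],
\]
is positive semi-definite.
\end{itemize}
\end{Tm}

\begin{pf}
{\em Finiteness.} By (H1) and the Nevanlinna--Pick theorem, the conditions at the nodes in $\C_r$ are met by a real rational $f_0$ which is bounded in $\C_r$ and satisfies $\inf_{\C_r}\re f_0>0$. If there are no such nodes, take $f_0=1$. Write $f_0(s)=f_0(\infty)+\int_0^\infty e^{-su}\varphi(u)\,du$ with $\varphi\in L^1$, and let $f_M$ be obtained by cutting the integral at $M$.

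As $M\to\infty$, we have $f_M\to f_0$ uniformly in $\C_r$. So the errors $e_j=y_j-f_M(x_j)$ tend to zero for $x_j\in\C_r$. For $x_j\in\C_l$, dominated convergence gives $e^{Mx_j}e_j\to0$. Let $\psi_+\in\cE_1$ equal $e_j$ at the nodes in $\C_r$ and vanish at the others. Let $\psi_-\in\cE_1$ equal $e^{Mx_j}e_j$ at the nodes in $\C_l$ and vanish at the others. Then $f_M+\psi_++e^{-Ms}\psi_-$ interpolates. By Eq.~\eqref{eq:psi} it is positive real for large $M$.

{\em Upper semicontinuity.} Let $t>T$. By (H2) and Lemma \ref{La:interior}, $y$ lies inside a simplex whose vertices are the value vectors of $m+1$ functions in $\cP_t$. This persists under small changes of $x$ and $y$.

{\em Lower semicontinuity.} Let $f_k\in\cP_t$ interpolate data which tend to $(x,y)$. Along a subsequence, $f_k/f_k(1)\to f\in\cP_t$ with $f(1)=1$. Since $y\ne0$, we get $f(x)=\lambda y$ for some $\lambda\ge0$. If $\lambda>0$ then $T\le t$. If $\lambda=0$ then $f$ is not a multiple of $s$. By Lemma \ref{La:interior}, the cone $\cC_{t'}$ then contains a neighbourhood of $0$ for every $t'>t$. So $\cC_{t'}=V$, and again $T\le t$.

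{\em Positivity.} If $T=0$, the same argument with types tending to zero gives a non-zero $f=a+\mu s\in\cP_0$ with $f(x)=\lambda y$. Here $\lambda>0$ contradicts (H2), and $\lambda=0$ contradicts $m\ge2$.

(ii) Let $L(y)=\sum\gamma_jy_j$. Extend a real step function $v$ by $0$ to the left of $(0,t)$ and by $c$ to the right. Let $g_i$ be its jumps, at the points $u_i\in[0,t]$. Then $c-Y(t)=\sum g_ie^{-s(t-u_i)}$, and
\[
F_{v,c}(s)=\sum_{i,l}g_ig_l\,e^{-s|u_i-u_l|}.
\]
Indeed, both sides are real and bounded in $\C_r$, and they have the same real part on $i\R$. Step functions are dense in $L^2$, and $s=\lim_{\delta\to0}(1-e^{-\delta s})/\delta$. So the kernel is positive semi-definite if and only if $L\ge0$ on $\cC_t$.

If such an $L$ has $L(y)<0$, then $t\le T$. Conversely, if $0<t<T$, then by (i) $y$ is not in the closure of $\cC_t$, so such an $L$ exists.
\end{pf}

\subsection{Step 5: The minimal degree}

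For real $r$, let $T(r)$ be the value of $T$ for the nodes $x_j+r$ and the values $y_j$. If $f\in\cP_t$ and $r>0$, then $f(s+r)$ is in $\cP_t$. Hence $T(r)$ is non-decreasing. We call the data {\em regular} if
\[
T(r)=T+O(r)\qquad\text{as }r\to0 .
\]

\begin{Tm}\label{Tm:main}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[(i)] $d(\sigma)/\sigma\to T/2$ as $\sigma\to\infty$.
\item[(ii)] If the data are regular, then for all large $\sigma$
\[
\frac{T\sigma}2-\frac C\sigma\ \le\ d(\sigma)\ \le\ \Big\lceil\frac{T\sigma}2+\frac C\sigma\Big\rceil .
\]
\item[(iii)] Almost all data, in the sense of Lebesgue measure on nodes and values, are regular.
\end{itemize}
The upper bounds in {\rm(i)} and {\rm(ii)} are achieved by strictly positive real functions whose only pole is $-\sigma$.
\end{Tm}

\begin{pf}
Take $t_0=T/2$ and $t_1=T+1$. For positive real $f$, Harnack's inequality gives
\begin{equation}\label{eq:harnack}
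\re f(s)\ge f(1)\,\frac{\re s}{|1+s|^2},\qquad s\in\C_r .
\end{equation}
Comparing with Eq.~\eqref{eq:psi}, we find $c_0>0$ such that, for $f\in\cP_t$, $\psi\in\cE_{t_0}$ and $r>0$,
\begin{equation}\label{eq:margin}
|\psi(x)|\le c_0rf(1)\quad\Longrightarrow\quad(f+\psi)(s+r)\in\cP_{\max(t,t_0)} .
\end{equation}
Thus a small error in the values can be traded for a small translation of the nodes.
\smallskip

{\em Upper bound.} Let $r=M\sigma^{-2}$, with a constant $M$ to be chosen. Let $N$ be the least integer greater than $\sigma T(r)/2$, and put $t=2N/\sigma$. By Theorem \ref{Tm:T}, $t\to T$ as $\sigma\to\infty$. Choose $f\in\cP_t$ with $f(x+r)=y$.

Consider the functions $(f+\psi)(s+r)$ in Eq.~\eqref{eq:margin}. They lie in $\cP_t$. Their values at $s=1$ are at most $Cf(1)$, where $C$ does not depend on $M$ once $r\le1$. Their value vectors are $y+\psi(x+r)$. For small $r$ these cover the ball of radius $c_0rf(1)/2$ about $y$.

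Suppose that $y$ is not interior to the convex cone $\{\varphi(x):\varphi\in\cR_N\}$. Then some $L$ of norm one is non-negative on $\cR_N$ and has $L(y)\le0$. Proposition \ref{Pn:delays}, applied to the functions above, gives
\[
\tfrac12c_0\,rf(1)\le C\sigma^{-2}f(1).
\]
Since $f(1)>0$, this is false if $M>2C/c_0$. So $y$ is an interior point.

For small $\delta>0$, the values $y_j-\delta$ are therefore interpolated in $\cR_N$. Adding $\delta$ gives a strictly positive real solution, and
\begin{equation}\label{eq:upper}
d(\sigma)\le\big\lfloor\tfrac\sigma2\,T(M\sigma^{-2})\big\rfloor+1 .
\end{equation}

{\em Lower bound.} Now let $N=d(\sigma)$, and let $f$ be a solution of this degree. By Eq.~\eqref{eq:upper}, $2N/\sigma\le t_1$ for large $\sigma$. Take $\tilde f,\tau,w,\varepsilon$ from Corollary \ref{Cy:poles}, and take $\psi\in\cE_{t_0}$ with $\psi(x)=y-\tilde f(x)$.

Eq.~\eqref{eq:margin} applies to $\tilde f$ with $r=C\varepsilon$. The resulting function takes the value $y_j$ at $x_j-r$, so $T(-C\varepsilon)\le\max(\tau,t_0)$. Since $\varepsilon\to0$, the left side exceeds $t_0$ for large $\sigma$. Hence
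\begin{equation}\label{eq:lower}
\frac{2d(\sigma)}{\sigma}=w+\tau\ \ge\ w+T(-C\varepsilon).
\end{equation}

Item (i) follows from Eqs.~\eqref{eq:upper} and \eqref{eq:lower} and the continuity of $T$.

For regular data, Eq.~\eqref{eq:upper} gives the upper bound in (ii). In Eq.~\eqref{eq:lower}, the waste absorbs the error that it causes:
\[
\frac{2d(\sigma)}{\sigma}\ge T+w-\frac{C\sqrt w}{\sigma}-\frac C{\sigma^2}\ge T-\frac{C+C^2/4}{\sigma^2}.
\]
This is the lower bound in (ii).

Finally, (H1) and (H2) define an open set of data, on which $T$ is continuous. So the non-regular data form a Borel set. A monotone function is differentiable almost everywhere, so this set meets each line $r\mapsto(x+r,y)$ in a null set. Fubini's theorem gives (iii).
\end{pf}

Inverting these estimates gives the best stability margin for a given degree.

\begin{Cy}\label{Cy:margin}
Under {\rm(H1)} and {\rm(H2)}, as $N\to\infty$,
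\[
\sup\{\sigma:\ d(\sigma)\le N\}=2N/T+o(N).
\]
For regular data the error is $O(1/N)$.
\end{Cy}

\subsection{Step 6: The fastest passive damping of a lossless plant}

Let $Z=p/q$ be a strictly proper lossless (that is, odd and positive real) function of degree $n\ge2$, with $q$ monic. The map $Z\mapsto D:=q+p$ identifies these plants with the real monic Hurwitz polynomials of degree $n$. ``Almost all plants'' refers to the coefficients of $D$.

A passive controller is a rational positive real function $K=P/Q$, in lowest terms. The closed loop polynomial is $\chi=qQ+pP$, and the decay rate is the least value of $-\re\lambda$ over its roots $\lambda$. Let $\sigma_k(Z)$ be the supremum of the decay rates over passive controllers of degree at most $k$.

Take a minimal real realization $Z(s)=B^\top(sI-A)^{-1}B$ with $A=-A^\top$. A {\em rest-to-rest motion of duration $t$} is a function $X\in L^2(\R;\R^n)$, vanishing outside $[0,t]$, such that $X'-AX$ is $B$ times a scalar distribution. Put
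\[
T_Z:=\inf\Big\{t:\ \text{some such motion has }\int_0^tXX^\top du=I\Big\}.
\]

We first relate such motions to interpolation. Let $D$ have simple roots $-z_1,\ldots,-z_n$, and take the $2n$ nodes $\pm z_j$. For an even density $W$, write
\[
M(W)=\Big(\frac1{2\pi}\int\omega^{2l}W(\omega)\,d\omega\Big)_{l=0}^{n-1}.
\]
Assign to the nodes $\pm z_j$ the values
\begin{equation}\label{eq:poisson}
\pm\frac1\pi\int\frac{z_j\,|D(i\omega)|^2}{z_j^2+\omega^2}\,W(\omega)\,d\omega .
\end{equation}
The polynomials $|D(i\omega)|^2/(z_j^2+\omega^2)=\prod_{l\ne j}(z_l^2+\omega^2)$ form a basis of the even polynomials of degree at most $2n-2$. So these values are $\Gamma M(W)$, where $\Gamma$ is a linear isomorphism of $\R^n$ onto the odd vectors in $V$.

For $M\in\R^n$, let $\Theta(M)$ be the infimum of those $t$ for which $M=M(|\hat\xi(i\omega)|^2)$ with some real $\xi\in H_0^{n-1}(0,t)$. Here $\hat\xi$ is the Laplace transform.

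\begin{La}\label{La:moments}
If the data $y=\Gamma M$ satisfy {\rm(H1)} and {\rm(H2)}, then $T=\Theta(M)$.
\end{La}

\begin{pf}
Given $\xi$, the function $g=D\hat\xi$ has the form \eqref{eq:g}, by the Paley--Wiener theorem. The even part of the corresponding $F_{v,c}$ is $g(s)g(-s)$, which vanishes at $\pm z_j$. By the Herglotz formula, $F_{v,c}$ takes the values \eqref{eq:poisson} with $W=|\hat\xi|^2$. Hence $T\le\Theta(M)$.

Conversely, let $t>T$, so that $y$ is interior to $\cC_t$. The functions in $\cP_t$ with $\mu=0$ give a dense convex subset of $\cC_t$, and such a subset contains the interior. So some real $F_{v,c}$ interpolates. Its even part $g(s)g(-s)$ vanishes at $\pm z_j$. Whenever $g(-z_j)\ne0$, multiply $g$ by $(s+z_j)/(s-z_j)$. The result is real and entire, has the same modulus on $i\R$, and is divisible by $D$. By the Paley--Wiener theorem it equals $D\hat\xi$ with $\xi\in H_0^{n-1}(0,t)$. Since $\Gamma$ is injective, $M(|\hat\xi|^2)=M$.
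\end{pf}

\begin{Tm}\label{Tm:damping}
For every strictly proper scalar lossless plant $Z$ of degree $n\ge2$, one has $0<T_Z<\infty$ and
\[
\sigma_k(Z)=\frac{2(n+k)}{T_Z}+o(k)\qquad\text{as }k\to\infty .
\]
For almost all such plants the error is $O(1/k)$.
\end{Tm}

\begin{pf}
Multiplying $Z$ by a positive constant changes neither $\sigma_k(Z)$ nor $T_Z$. So we may assume that $D$ has simple roots; almost all plants already have this property. Consider the data
\begin{equation}\label{eq:plantdata}
f(z_j)=1,\qquad f(-z_j)=-1,\qquad j=1,\ldots,n .
\end{equation}
They satisfy (H1), and they satisfy (H2) because $n\ge2$. As $Z$ is odd, the $z_j$ are the roots of $q-p$.
\smallskip

{\em Controllers and interpolants.} Let $\sigma>\max|z_j|$. If $K$ has degree at most $k$ and decay rate at least $\sigma$, then
\[
f=\frac{pQ+qP}{\chi}=\frac1{Z^{-1}+K}+\frac1{Z+K^{-1}}
\]
is positive real, has degree at most $n+k$, and satisfies Eq.~\eqref{eq:plantdata}. So $d(\sigma)\le n+k$.

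Conversely, let $f=\nu/\chi$ be a positive real solution of degree at most $n+k$, with all roots of $\chi$ in $\re s\le-\sigma$. Then
\[
Q=\frac{q\chi-p\nu}{q^2-p^2},\qquad P=\frac{q\nu-p\chi}{q^2-p^2}
\]
are polynomials of degree at most $k$, and $qQ+pP=\chi$. Here $Q\ne0$, since $p$ has a root on $i\R$ and $\chi$ has none. Moreover
\[
\frac{P-Q}{P+Q}=\frac{f-1}{f+1}\cdot\frac{q+p}{q-p}
\]
is bounded by one in $\C_r$, by the Schwarz lemma. So $K=P/Q$ is passive. Its decay rate is at least $\sigma$, since cancelling a common factor only removes roots of $\chi$.

In view of Corollary \ref{Cy:margin}, it remains to show that $T=T_Z$, and that the data \eqref{eq:plantdata} are regular for almost all $Z$.
\smallskip

{\em The constant.} These data are $\Gamma M_D$, where $M_D=M(|D(i\omega)|^{-2})$. By the controllable canonical form, the motions of duration $t$ are given by
\[
\hat X=\operatorname{adj}(sI-A)B\,\hat\xi,\qquad\xi\in H_0^{n-1}(0,t),
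\]
and $\int XX^\top$ is an injective linear function of $M(|\hat\xi|^2)$. We have $\operatorname{adj}(sI-A)B/D=(sI-A+BB^\top)^{-1}B$. So the value of this linear function at $M_D$ is the controllability Gramian of $(A-BB^\top,B)$, which is $I/2$. After scaling $X$, Lemma \ref{La:moments} gives $T_Z=\Theta(M_D)=T$.
\smallskip

{\em Regularity.} The real analytic map $D\mapsto M_D$ is injective. Indeed, if $M_D=M_{D_1}$, then
\[
\int\big(|D|^2-|D_1|^2\big)\big(|D_1|^{-2}-|D|^{-2}\big)\,d\omega=0,
\]
and the integrand is non-negative. So the map has open range, and its Jacobian is non-zero almost everywhere. In particular, preimages of null sets are null. By Lemma \ref{La:moments}, $\Theta$ is continuous near each $M_D$ for which $D$ has simple roots.

For each rational $\delta>0$ fix a non-zero real $\xi_\delta\in C_c^\infty(0,\delta)$, and put $M_\delta=M(|\hat\xi_\delta|^2)$. By Akhiezer's theorem, a sum of two densities $|\hat\xi|^2$ of duration $t$ is again one. Hence $\max(\Theta,\delta)$ is non-increasing in the direction $M_\delta$. The theorems of Lebesgue and Fubini now show that, for almost all $Z$ and for rational $\delta<T$,
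\begin{equation}\label{eq:values}
T(x,y+\epsilon y')=T+O(\epsilon),\qquad y':=\Gamma M_\delta .
\end{equation}

Fix $t'\in(\delta,T)$. By Lemma \ref{La:interior} and the simplex argument of Theorem \ref{Tm:T}, a fixed ball about $y'$ lies in $\{\varphi(x+r):\varphi\in\cP_{t'}\}$ for all small $r$. There are nodes in $\C_r$, so Eq.~\eqref{eq:harnack} bounds $f(1)$ for all $f\in\cP_{T+1}$ which interpolate data near $(x,y)$. For these $f$, Lemma \ref{La:model}(iii) gives $|f(x+r)-f(x)|\le C|r|$. Let $\epsilon$ be a large constant times $|r|$. Adding to $f$ a function $\epsilon\varphi$, with $\varphi\in\cP_{t'}$ taking values in the ball, removes this discrepancy and yields
\[
T(x,y+\epsilon y')\le T(r)\le T(x,y-\epsilon y').
\]
By Eq.~\eqref{eq:values}, the data are regular.
\end{pf}

\section{Examples and Concluding remarks}

\noindent
{\bf A.}\quad For real nodes in $\C_l$, the degree bound $m$ of \cite{AL} has an exact counterpart at every margin beyond the nodes.

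\begin{Pn}
Let $x_j=-a_j<0$, $m\ge2$ and $\sigma>\max a_j$. Let $N_*$ be the least $N\ge m$ such that
\[
\theta_N(\omega):=\sum_{j=1}^m\arctan\frac\omega{a_j}-N\arctan\frac\omega\sigma<\frac\pi2\qquad\text{for all }\omega>0 .
\]
Then $d(\sigma)\le N_*$ for all real values $y_j$, with equality when all $y_j=-1$.
\end{Pn}

\begin{pf}
Let $f$ be a solution of degree $N$ for the values $-1$. The numerator of $f+1$ is Hurwitz and divisible by $\prod(s+a_j)$, so $N\ge m$. From each pole, the segment $[-i\omega,i\omega]$ is seen under an angle of at most $2\arctan(\omega/\sigma)$. Hence $\theta_N(\omega)\le\arg(f(i\omega)+1)<\pi/2$, and $N\ge N_*$.

Now let $N=N_*$. Since $\theta_N(\infty)\le0$, the strict inequality survives when the $a_j$ and $\sigma$ are all decreased by a small $r>0$. Call the new phase function $\theta$. The product $((\sigma-r)^2+\omega^2)\theta'(\omega)$ is decreasing, so $\theta'$ changes sign at most once, from plus to minus. Let $\omega_1<\cdots<\omega_l$ be the points at which $\theta$ equals $-\frac\pi2,-\frac{3\pi}2,\ldots$. As $\theta(\infty)=(m-N)\frac\pi2$, we have $2l\le N-m$. Therefore
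\[
\Delta_0(s)=\frac{\prod_j(s+a_j-r)\prod_i(s^2+\omega_i^2)}{(s+\sigma-r)^N}
\]
is proper. It is positive real, because $\prod_i(\omega_i^2-\omega^2)$ has the sign of $\cos\theta(\omega)$.

The function $\Delta(s)=\Delta_0(s+r)$ vanishes at the nodes. By Eq.~\eqref{eq:harnack}, $(1+\omega^2)\re\Delta(i\omega)$ is bounded away from zero. We finish as in \cite{AL}. Interpolate by $f_0=\nu/(s+\sigma)^N$ with $\deg\nu<m$. Then $(1+\omega^2)\re f_0(i\omega)$ is bounded, so $f_0+R\Delta$ is a positive real solution for large $R$.
\end{pf}

Letting $\sigma\to\infty$, we find that for the values $y_j=-1$
\[
T=\max_{\omega>0}\ \frac2\omega\Big(\sum_{j=1}^m\arctan\frac\omega{a_j}-\frac\pi2\Big).
\]
For instance, take $f(-1)=f(-3)=-1$, as in \cite[Example B(iv)]{AL}. Without a margin, degree two suffices. Here $T\approx0.3414$ and $d(100)=18=\lceil50\,T\rceil$.
\medskip

\noindent
{\bf B.}\quad For the harmonic oscillator $Z=s/(s^2+1)$ and every $k\ge0$,
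\[
\sigma_k(Z)=\cot\frac{\pi}{2N},\qquad N=k+2 .
\]
Indeed, let the decay rate be $\sigma>0$. The positive real function $Z+K^{-1}=\chi/(qP)$ has poles at $\pm i$ and no zeros on $i\R$. Between two consecutive poles in $[-i,i]$ its argument grows by $\pi$, while that of $qP$ does not decrease. So the argument of $\chi$ grows by at least $\pi$ along $[-i,i]$. This gives $2N\arctan(1/\sigma)\ge\pi$.

For equality, take $\sigma=\cot\frac\pi{2N}$ and $\chi=(s+\sigma)^N$, with even and odd parts $\chi_e$ and $\chi_o$. The lossless function $\chi_o/\chi_e$ has poles at $\pm i$. Choose $R>0$ so that these poles cancel in
\[
K^{-1}:=R\,(1+\chi_o/\chi_e)-Z .
\]
Then $K$ is passive of degree $N-2$, and its closed loop polynomial is a constant multiple of $\chi$.

The rates are $1,\sqrt3,1+\sqrt2,\ldots$. The first is ordinary critical damping. For $k=1$, compare the Gaussian computations for the generalized Langevin equation in \cite[Section 4]{BLW}. It follows that $T_Z=\pi$, half a period. Since
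\[
\cot\frac\pi{2N}=\frac{2N}\pi-\frac\pi{6N}+O(N^{-3}),
\]
and every plant of degree two is a rescaling of this one, the error $O(1/k)$ in Theorem \ref{Tm:damping} cannot be improved.
\medskip

\noindent
{\bf C.}\quad Regularity cannot be dropped from Theorem \ref{Tm:main}(ii). In Step 6 take $n=3$, any $D$ with simple roots, and the data $y=\Gamma M$, where $M=M(|\hat\xi|^2)$ and $\xi(u)=\sin^3u$ on $(0,\pi)$. Functions of this kind are extremal in Logan's problems for band-limited functions, see \cite{GIT}. The data come from a density, so their Pick matrix is positive definite. Being odd, they therefore also satisfy (H2). We claim that
\[
T=\pi\qquad\text{and}\qquad d(\sigma)\ge\frac{\pi\sigma}2+\frac32\quad\text{for all large }\sigma .
\]

Since $4\xi=3\sin u-\sin3u$, the moments $M$ act on an even quartic $S(\omega)$ as a positive multiple of $9S(1)+S(3)$. Take first $S=(\omega^2-1)(\omega^2-9)$, for which this is zero. Expansion in the functions $e^{i(2l+1)u}$ shows that $\int S|\hat\xi_1|^2d\omega\ge0$ for every $\xi_1\in H_0^2(0,\pi)$. So $\Theta\ge\pi$ at points arbitrarily close to $M$. By Lemma \ref{La:moments} and continuity, $T=\pi$.

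Suppose that $d(\sigma)<\frac{\pi\sigma}2+\frac32$ along a sequence $\sigma\to\infty$. Let $f$ be a minimal solution, with denominator $\chi$. By Eq.~\eqref{eq:lower}, $w\to0$. Add roots at $-\sigma$ to $\chi$, and at most two further real roots to their left, so that $\deg\chi$ is even and $\pi\le\tau<\pi+3/\sigma$. We still have $w\to0$.

Write $\re f(i\omega)=|D(i\omega)|^2W(\omega)$. As the data are odd, $W|\chi|^2$ is a polynomial. The Herglotz formula gives $M=M(W)+(0,0,\mu/2)$ with $\mu\ge0$. Let $\omega_1<\omega_2$ be the first two positive zeros of $\chi_e(i\omega)$, and now take $S=(\omega^2-\omega_1^2)(\omega^2-\omega_2^2)$. Then $SW=\re\varphi(i\omega)$ for a real strictly proper $\varphi$ with denominator $\chi$. Summing the residues of $\varphi\chi/\chi_e$ gives
\[
\frac1\pi\int SW\,d\omega=\lim_{s\to\infty}s\varphi(s)=\sum_{\chi_e(i\omega)=0}r_\omega\,S(\omega)W(\omega)\ \ge0,
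\]
where the $r_\omega>0$ are the residues of $\chi_o/\chi_e$. Hence $9S(1)+S(3)\ge0$.

On the other hand, Eq.~\eqref{eq:waste} gives $\sum\re\alpha_k^3=(\tau/2+O(w))\sigma^{-2}$. So for bounded $\omega$
\[
\arg\chi(i\omega)=\frac\tau2\Big(\omega-\frac{\omega^3}{3\sigma^2}\Big)+o(\sigma^{-2}).
\]
This equals $\pi/2$ at $\omega_1$ and $3\pi/2$ at $\omega_2$. With $\rho=\pi/\tau$, we get
\[
\omega_1^2=\rho^2+\frac2{3\sigma^2}+o(\sigma^{-2}),\qquad \omega_2^2=9\rho^2+\frac{54}{\sigma^2}+o(\sigma^{-2}),
\]
and therefore
\[
9S(1)+S(3)=90(1-\rho^2)^2-384\,\sigma^{-2}+o(\sigma^{-2}).
\]
Since $0\le1-\rho^2\le6/(\pi\sigma)$, the first term is below $329\,\sigma^{-2}$. The sum is negative for large $\sigma$, a contradiction.
\qed
\medskip

{\bf Concluding remarks}
\medskip

\noindent
1.\quad In the variable $(\sigma-s)/(\sigma+s)$, the cone $\cR_N$ consists of the real polynomials of degree at most $N$ with non-negative real part on the unit circle. So interpolation in $\cR_N$ is a semidefinite program. For regular data and large $\sigma$, the least feasible $N$ exceeds the minimal degree by at most one. It equals the minimal degree unless $T\sigma/2$ is within $C/\sigma$ of an integer.
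\medskip

\noindent
2.\quad Theorem \ref{Tm:T}(ii) explains why there is no Pick condition on the wrong side. For a node in $\C_l$ the function $e^{-x_j|u|}$ is unbounded, so it cannot occur in a kernel which is positive semi-definite on the whole line. It can occur on a finite interval, as in M.~G.~Krein's extension theory. Such kernels do not obstruct existence, but they determine the degree at large margins.
\medskip

\noindent
3.\quad The constants, and the meaning of ``large $\sigma$'', depend on the data. The results do not determine the minimal degree without a margin. Matrix-valued data, plants with losses, and the true size of the error for non-regular data are not treated here.

\end{document}
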